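# Uniformly Safe Bayesian Reinforcement Learning via Small Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Bayesian reinforcement learning bounds a learner's cost on average over a prior, so the learner may still be unsafe in the environment it actually meets. We require instead that expected cost be bounded in *every* environment. The setting is a finite constrained MDP with effective horizon $H$, values normalized to $[0,1]$, and possibly irreversible traps. It has $d$ observable outcomes of unknown probability, used at $k$ states. We assume that the prior and the cost bounds are $\beta$-Lipschitz under multiplicative changes of these probabilities, and that some policy meets the bounds with margin $\tau$. Then one linear program over $(\beta kd\log(2H)/(\epsilon\tau))^{O(d)}$ beliefs yields a finite state controller that meets the bounds exactly in every environment. Its Bayesian reward is within $\epsilon$ of the best among all policies that do so. Compared with tracking counts, this is an exponential improvement in $H$. We also show that uniform safety can require $\Omega(d\log\log H)$ bits of memory, matching our controller as $H$ grows.

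## 1 Introduction

An agent in an unknown environment has to experiment, and some experiments cause damage that cannot be undone. Bayesian reinforcement learning (BRL) decides which experiments are worthwhile by planning over beliefs [Duff, 2002]. Constrained BRL adds a budget on expected cost [Kim *et al.*, 2012]. Lee *et al.* [2017] solve it off-line with a linear program (LP) over finitely many beliefs, and execute the solution as a finite state controller.

Two gaps separate this approach from a safety guarantee. First, the budget is an average over the prior. A policy that always crashes in one percent of the environments satisfies a one percent budget. Second, the analysis of Lee *et al.* bounds the error of the LP value, leaving the cost of the executed controller unbounded, and that error grows polynomially with $H=1/(1-\gamma)$.

In this paper we impose the budget on every environment separately, and use the prior only to rank the policies that comply. There are now infinitely many constraints, and an approximation cannot neglect an environment for being unlikely. The direct solution keeps exact outcome counts and expresses each environment's cost through likelihood ratios. Baas *et al.* [2024] use this device to impose constraints under several priors in clinical trials. It takes $(H\log(1/\epsilon))^{\Theta(d)}$ beliefs, and we know of no earlier method for uniform constraints whose size is less than polynomial in $H$. We prove three results for finite constrained MDPs with observable outcomes and normalized values.

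- **Simulation (Theorem 1).** One polytope, of size polylogarithmic in $H$ for fixed $d$, describes what all learning algorithms can achieve in all environments at once, up to error $\epsilon$ and a small random perturbation of the environment. Each of its points is approximately realized by a small controller.
- **Uniform safety (Theorem 2).** For Lipschitz priors and cost bounds with a Slater margin, an LP over this polytope gives an exactly safe and $\epsilon$-optimal controller. Dirichlet priors and bounds relative to a stationary baseline qualify. No resets, mixing, or lower bound on the probabilities are assumed.
- **Memory (Theorem 3).** Under the same assumptions, every safe controller may need $(\log H)^{\Omega(d)}$ memory states when $H$ is large.

Earlier work addresses parts of this problem. Belief quantization [Arumugam and Singh, 2022] and finite-memory theorems for POMDPs [Chatterjee *et al.*, 2022] concern a single prior. Robust MDPs [Iyengar, 2005] optimize the worst case and give no credit for learning. Safe regret minimization [Liu *et al.*, 2021] and horizon-free sample complexity [Li *et al.*, 2021] use repeated episodes. For finitely many environments and parity objectives, Bordais and Raskin [2026] approximate prior and worst-case values, in exponential space when probabilities are given in binary.

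Our construction makes the controller experience a process whose likelihood depends only on a small statistic. Once an outcome has been seen often, a queue thins its occurrences. By Burke's theorem, the retained ones form a Poisson process of *known* rate, whatever the true rate is. A discarded occurrence still moves the agent, so the controller walks back. We show that all these walks together are unlikely to fail, even among traps. We also borrow approximate counters [Morris, 1978], the split into known and unknown transitions [Kearns and Singh, 2002], return policies [Moldovan and Abbeel, 2012], and multiplicative estimates [Li *et al.*, 2021].

## 2 Background

The environment has finite state and action sets $S$ and $A$, an initial state $s_0$, and a discount factor $\gamma\in(0,1)$. The unknown part of the dynamics is a collection of *dice*, whose disjoint outcome sets have total size $d\ge2$. A parameter $\theta\in\Theta$ assigns a probability vector to each die.

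Each pair $(s,a)$ either has a known kernel $P(\cdot|s,a)$ or rolls a specified die. In the second case the agent observes outcome $i$ with probability $\theta_i$, and the next state follows a known kernel $P(\cdot|s,a,i)$. Let $k\ge1$ be the number of states at which a die can be rolled. This covers fully unknown transitions, with one die per pair, and tied slip probabilities when slips are observed.

Policies may be randomized and history dependent. For a known reward or cost function $C:S\times A\to[0,1]$, define

$$x^\pi_\theta(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr{}^\pi_\theta(s_t=s,a_t=a),\qquad V^\pi_C(\theta)=\langle x^\pi_\theta,C\rangle .$$

An error of $\epsilon$ thus corresponds to $\epsilon H$ in unnormalized return. Given a prior $\mu$ and bounds $c_l:\Theta\to\mathbb R$, the problem is

$$\max_\pi\ \mathbb E_{\theta\sim\mu}V_R^\pi(\theta)\quad\text{s.t.}\quad V^\pi_{C_l}(\theta)\le c_l(\theta)\quad\forall\theta\in\Theta,\ l=1,\dots,K. \tag{1}$$

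Feasible policies are called *uniformly safe*. A *controller* has finitely many memory states. It chooses its action and updates its memory by time-invariant random rules, using only its memory, the current state and the latest outcome.

For a nonnegative vector $\lambda$, let $[\lambda]$ be its normalization within each die. A *tilt of size $r$* is a map $\theta\mapsto[\theta\zeta]$, where $\zeta\in[e^{-r},1]^d$ and the product is entrywise. A function on $\Theta$ is *$\beta$-regular* if every tilt of size $r$ changes it by at most $\beta r$. A prior is *$\beta$-regular* if every such tilt changes it by at most $\beta r$ in total variation.

We use two classical facts.

**Fact 1** [Freidlin and Wentzell, 1984, Chapter 6, §3]. *Suppose that the rates of two finite absorbing Markov chains agree outside $k$ states, and agree within a factor $e^r$ at those states. Then their absorption probabilities agree within a factor $e^{2kr}$.*

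This follows from the forest formula given there. An absorption probability is a ratio of two sums of products, and each product contains one rate out of each transient state.

**Fact 2** [Burke, 1956; Kelly, 1979, Theorem 2.1]. *Consider an M/M/1 queue with input rate $\lambda$ and service rate $\theta>\lambda$. Start it from the law $\mathrm{Geo}(\lambda/\theta)$, where $\mathrm{Geo}(z)$ gives mass $(1-z)z^q$ to $q\ge0$. Its departures form a Poisson process of rate $\lambda$. At each time its length has law $\mathrm{Geo}(\lambda/\theta)$ and is independent of the earlier departures.*

## 3 Uniformly Safe BRL via Linear Programming

We first move to continuous time, where different outcomes can be treated independently. We then define the beliefs, the LP and the controller.

### 3.1 Learning from Tapes

Give each outcome $i$ an independent *tape*, which is a random sequence of events on $[0,\infty)$. While the agent holds a pair $(s,a)$, the tapes of that pair's die advance at unit speed and the others stand still. An *arrival* on tape $i$ moves the state by $P(\cdot|s,a,i)$. A pair with a known kernel makes a transition at rate 1. The process is killed at rate $\kappa=(1-\gamma)/\gamma$.

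If tape $i$ is Poisson with rate $\theta_i$, each step is a killing with probability $1-\gamma$. The pair held at the killing time then has law $x^\pi_\theta$.

Tapes may also contain *ticks*, which leave the state unchanged, and *alarms*, which end the process with no pair recorded. A *tape policy* chooses an action after each event, based on the sequence of events so far. An ordinary policy is a tape policy that keeps its action at ticks.

Fix $\epsilon,\rho\in(0,1)$ and a sufficiently large absolute constant $C_0$. Set

$$\epsilon_0=\frac{\epsilon}{C_0d},\quad T=\frac H{\epsilon_0},\quad L=\lceil\log T\rceil,\quad M_0=\Big\lceil\frac{k^2}{\epsilon_0}\Big\rceil,\quad \eta=\min\Big\{\frac\rho6,\frac{\epsilon_0}{kM_0L}\Big\},$$

$$w=\epsilon_0\eta,\qquad M=\Big\lceil\frac1{\epsilon_0w^2}\Big\rceil,\qquad \delta=\frac{\epsilon_0}M,\qquad v=\frac{\epsilon_0\delta^2}L .$$

Constants in $O(\cdot)$ are absolute. In error estimates they do not depend on $C_0$.

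Let $t_j=(1+v)^j-1$ and $\Delta_j=t_{j+1}-t_j=v(1+t_j)$. Let $J=O(L/v)$ be the first index with $t_J\ge2T$.

Write $\lfloor z\rfloor$ for $z$ rounded down to the grid $\mathbb G=e^{\delta\mathbb Z}$, with $\lfloor0\rfloor=0$. For $t>0$, define a distribution on $\mathbb G$ by $p(\lambda|t)\propto\lambda^Me^{-\lambda t}$. Finally, let $Z=\lceil\eta/\delta\rceil$, and let the $\xi_i$ be independent and uniform on

$$\Xi=\{e^{-\delta z}:z=Z,\dots,2Z-1\}.$$

Note that $e^{-3\eta}\theta_i\le\lfloor\theta_i\rfloor\xi_i\le\theta_i\xi_i\le e^{-\eta}\theta_i$.

### 3.2 Beliefs and the Linear Program

Each outcome has a *register* $(j,n)$, initially $(0,0)$ and *active*. A tick increments $j$ and an arrival increments $n$. Reaching $j=J$ raises an alarm.

When $n$ reaches $M$, the register *freezes* and never changes again. At that moment it draws and stores a rate $\hat\lambda$ from $p(\cdot|t)$ conditioned on $\hat\lambda t\in[M/2,2M]$, where $t=\max(t_j,1)$. The draw is part of the event. A *belief* $b$ is the vector of all $d$ registers.

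The *model tape* with parameter $\lambda\in[0,1]$ is defined through

$$F_\lambda(j,n)=\lambda^n\prod_{l<j}(1-\lambda\Delta_l)\cdot\mathbf 1[\lambda\Delta_j\le1,\ j<J].$$

While its register is active, events occur at rate $1/\Delta_j$, and

$$\Pr(\text{arrival})=\frac{\Delta_jF_\lambda(j,n+1)}{F_\lambda(j,n)},\qquad \Pr(\text{tick})=\frac{F_\lambda(j+1,n)}{F_\lambda(j,n)}. \tag{2}$$

Any remaining probability goes to an alarm. Thus arrivals have rate $\lambda$ and ticks have rate $1/\Delta_j-\lambda$, except that a tick which would make the indicator vanish is an alarm. After freezing, the tape has only arrivals, at rate $\hat\lambda$.

Replacing $F_\lambda$ in (2) by $\bar F=\int_0^1F_\lambda\,d\lambda$ again gives valid probabilities. The resulting tapes involve no unknown parameter, and define a finite *belief MDP* on pairs $(s,b)$. Let $\widehat P(s',b'|s,b,a)$ be the probability that its next event leads to $(s',b')$, and let $q(s,b,a)$ be the probability that the next event is the killing.

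This MDP is transient. By standard LP theory [Altman, 1999], the expected visit counts of tape policies form the polytope

$$\mathcal Y=\Big\{y\ge0:\ \sum_{a'}y(s',b',a')=\mathbf 1[(s',b')=(s_0,b_0)]+\sum_{s,b,a}\widehat P(s',b'|s,b,a)\,y(s,b,a)\ \ \forall s',b'\Big\}.$$

Each $y\in\mathcal Y$ is attained by the stationary policy $\sigma_y(a|s,b)\propto y(s,b,a)$.

Put $\bar\theta_i=\lfloor\theta_i\rfloor$ if $\theta_i\ge\epsilon_0/T$, and $\bar\theta_i=0$ otherwise. A *cell* is a nonempty level set of $\theta\mapsto\bar\theta$. Define

$$\hat x^y_\theta(s,a)=\sum_b y(s,b,a)\,q(s,b,a)\prod_{i}\frac{\mathbb E_{\xi_i}F_{\bar\theta_i\xi_i}(j_i,n_i)}{\bar F(j_i,n_i)}. \tag{3}$$

This is linear in $y$ and constant on each cell $E$, where we write it as $\hat x^y_E$. The LP is

$$\max_{y\in\mathcal Y}\ \sum_E\mu(E)\langle\hat x^y_E,R\rangle\quad\text{s.t.}\quad\langle\hat x_E^y,C_l\rangle\le\inf_{\theta\in E}c_l(\theta)-\epsilon\quad\forall E,l. \tag{4}$$

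### 3.3 The Controller

The controller $\pi_y$ runs $\sigma_y$ on filtered observations. It draws the $\xi_i$ once and hides them from $\sigma_y$. The filter for outcome $i$ runs only while tape $i$ advances.

- While the register is active, the filter generates ticks at rate $1/\Delta_j$. It accepts each real occurrence of $i$ with probability $\xi_i$.
- At freezing, it creates a queue of *tokens* with initial length drawn from $\mathrm{Geo}(\xi_i)$. It then generates tokens at rate $\hat\lambda$. A real occurrence is accepted if a token is available, and consumes that token. Tokens beyond $Q=\lceil4L/\eta\rceil$ are discarded.

The accepted occurrences are the arrivals seen by $\sigma_y$. After an alarm the controller acts arbitrarily.

A rejected occurrence at $(s,a)$ moves the agent to some state $s'$. The controller then suspends $\sigma_y$ and all filters, makes a *return trip* to $s$, and resumes with action $a$.

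Trips are planned as follows. Call outcome $i$ *familiar* if $n_i\ge M_0$. In the *planning model* at $b$, a familiar outcome has rate $n_i/\max(t_{j_i},1)$. An unfamiliar outcome is replaced by additional killing at rate $h_i=2M_0/u_i$, where $u_i$ is the largest power of two not exceeding $1+t_{j_i}$. The trip follows a stationary policy that minimizes, in this model, the probability of being killed before reaching $s$.

This continuous-time agent is an ordinary discrete-time controller. Real transitions and killing together have rate $1+\kappa$, whichever action is held. At each step the controller therefore simulates its ticks and tokens for an independent exponential time of that rate, and plays the action it then holds.

**Algorithm 1** Uniformly Safe BRL via LP

```
Input: known dynamics, R, costs C_l, bounds c_l, prior μ, ε, ρ
  Construct the belief MDP and its polytope Y
  for each cell E do
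    Compute the linear map (3)
  end for
  y ← solve LP (4)
  σ_y(a|s,b) ← y(s,b,a) / Σ_a' y(s,b,a')
  for each belief b and each state s with a die do
    Solve the planning model at b with target s
  end for
Output: the controller π_y (σ_y, filters and return policies)
```

## 4 Theoretical Analysis

We show in turn that the LP is exact for model tapes, that the filters nearly produce model tapes, and that return trips rarely fail.

**Lemma 1.** *Let a tape policy have visit counts $y$ in the belief MDP. Run it on model tapes with hidden parameters $\bar\theta_i\xi_i$. Then it is killed at $(s,a)$ with probability $\hat x^y_\theta(s,a)$.*

*Proof.* The total event rate of each tape depends only on its register. So the probability of an alarm-free event sequence under parameters $\lambda$ differs from its probability in the belief MDP only through the factors (2). These telescope, and $F_\lambda(0,0)=\bar F(0,0)=1$. For a sequence ending at $b$, the first probability is therefore the second times $\prod_iF_{\lambda_i}(j_i,n_i)/\bar F(j_i,n_i)$. Averaging over $\xi$ and summing over sequences gives (3). □

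Call two tapes *close* if they can be coupled to agree on $[0,T]$ except with probability $O(\epsilon_0)$. The process survives to time $T$ with probability at most $e^{-\kappa T}\le\epsilon_0$. Hence replacing every tape by a close one changes the law of the killed pair by $O(d\epsilon_0)$ in $\ell_1$.

Fix one outcome and drop its index. Its *ideal tape* is the output of the filter with one change. If $\hat\lambda<\theta$, the queue has no cap and starts from $\mathrm{Geo}(\hat\lambda/\theta)$. Otherwise, the arrivals after freezing are declared to be Poisson with rate $\hat\lambda$, with no rejections. By Fact 2, an ideal tape always has arrival rate $\theta\xi$ before freezing and $\hat\lambda$ afterwards.

A register is *accurate* if all of the following hold:

- If $n<M_0$, then $\theta(1+t_j)\le2M_0$.
- If $n\ge M_0$, then $n/\max(t_j,1)$ is within a factor $e^{1/k}$ of $\theta$.
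- If it is frozen, then $e^{-4\eta}\theta\le\hat\lambda<\theta$.

**Lemma 2.** *For every $\theta\in[0,1]$, the ideal tape has the following properties.*

*(a) Its arrivals are close to a Poisson process with the random rate $\lfloor\theta\rfloor\xi$.*

*(b) With probability $1-O(\epsilon_0)$, it has no alarm and its register is accurate throughout $[0,T]$.*

*(c) It is close to the output of the actual filter, with rejections included in both.*

*(d) It is close to the model tape with parameter $\bar\theta\xi$.*

*Proof.* **The clock.** Imagine that ticks continue after freezing, and let $S_j$ be the time of the $j$th tick. It is a sum of independent exponentials, with mean $t_j$ and variance

$$\sum_{l<j}\Delta_l^2\le v(1+t_j)^2. \tag{5}$$

Apply Kolmogorov's inequality on each of the $O(L)$ dyadic ranges of $1+t_j$. Except with probability $O(Lv/\delta^2)=O(\epsilon_0)$, we get $|S_j-t_j|\le\delta(1+t_j)$ for all $j\le J$. On this event $S_J>T$, and the level $j$ at any time $u\le T$ satisfies

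$$|u-t_j|\le3\delta(1+t_j). \tag{6}$$

If $\theta=0$ there are no arrivals, and all four claims follow. Assume $\theta>0$, and put $\lambda=\lfloor\theta\rfloor\xi$. By thinning, the first $M$ arrivals at rate $\theta\xi$ agree with those at rate $\lambda$ except with probability $M\delta=\epsilon_0$. We may therefore estimate probabilities as if the active rate were $\lambda$.

Let $T_n$ be the $n$th arrival time. Then $\lambda T_M$ has law $\mathrm{Gamma}(M,1)$. By Chebyshev's inequality, such a variable lies in $[(1-w)M,(1+w)M]$ except with probability $\epsilon_0$.

**(a)** Draw an auxiliary rate $\tilde\lambda$ from $p(\cdot|T_M)$. We claim that $\tilde\lambda T_M$ also has law $\mathrm{Gamma}(M,1)$. Indeed, $\log(\lambda T_M)$ has density proportional to $\exp(Mz-e^z)$. The draw resamples this variable within its coset of $\delta\mathbb Z$, with weights proportional to that density, which preserves its law. Consequently

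$$|\log(\tilde\lambda/\lambda)|\le3w\quad\text{except with probability }2\epsilon_0. \tag{7}$$

Given the first $M$ arrivals, the conditional law of $\lambda$ is $p(\cdot|T_M)$ conditioned on $\lfloor\theta\rfloor\Xi$. Hence the laws of $(T_1,\dots,T_M,\lambda)$ and $(T_1,\dots,T_M,\tilde\lambda)$ are at total variation distance $\Pr(\tilde\lambda\notin\lfloor\theta\rfloor\Xi)$. By (7), this is at most $2\epsilon_0$ plus the probability that $\log\xi$ is within $3w$ of an end of its range. The sum is $O(\epsilon_0+w/\eta)=O(\epsilon_0)$.

Next we compare $\tilde\lambda$ with $\hat\lambda$. Only the case $T_M\le T$ matters. Outside the exceptional events above, $T_M\ge M/2$, and the freezing level satisfies $t_j\ge1$ and $|T_M-t_j|\le6\delta t_j$. On the window $\{\lambda':\lambda't_j\in[M/2,2M]\}$, the unnormalized weights of $p(\cdot|T_M)$ and $p(\cdot|t_j)$ therefore agree within a factor $e^{12\delta M}=e^{12\epsilon_0}$. Also, $\tilde\lambda$ lies in this window whenever $|\tilde\lambda T_M/M-1|\le w$. So we can couple $\hat\lambda=\tilde\lambda$ except with probability $O(\epsilon_0)$.

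Continuing the tape at rate $\hat\lambda$ is thus close to continuing it at rate $\lambda$, which proves (a). We have also shown that, except with probability $O(\epsilon_0)$, a register frozen by time $T$ satisfies

$$\hat\lambda/\theta=\xi\,(1+O(w)). \tag{8}$$

**(b)** The averages $\lambda T_n/n$ form a reverse martingale. By Doob's inequality, they are within $1/(4k)$ of 1 for all $M_0\le n\le M$, except with probability $16k^2/M_0=O(\epsilon_0)$.

If $n<M_0$ at time $u$, then $\lambda u\le\lambda T_{M_0}\le5M_0/4$, and (6) gives $\theta(1+t_j)\le2M_0$. If $M_0\le n<M$, then $T_n\le u<T_{n+1}$, so

$$\Big|\log\frac{\theta t_j}{n}\Big|\le\frac1{3k}+O\Big(\frac1{M_0}+\eta+\delta\Big)\le\frac1k .$$

The same estimate holds at freezing, with $u=T_M$. The condition on $\hat\lambda$ follows from (8), since $w=\epsilon_0\eta$.

**(c)** Comparing mass functions shows that $\mathrm{Geo}(z)$ and $\mathrm{Geo}(z')$ are at distance at most $(z'-z)/(1-z)$ when $z\le z'$. By (8), the two initial queues can be coupled except with probability $O(w/\eta)=O(\epsilon_0)$. Moreover $\hat\lambda/\theta\le e^{-\eta/2}$. The stationary queue has input rate at most 1, so it exceeds $Q$ within time $T$ with probability at most $(1+T)e^{-\eta Q/2}=O(\epsilon_0)$.

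**(d)** If $\theta<\epsilon_0/T$, there is no arrival by time $T$ except with probability $\epsilon_0$, and the two tapes have the same tick rates.

Otherwise $\bar\theta\xi=\lambda$. The two tapes obey the same law after freezing, so we compare them up to $u=\min(T_M,T)$. Let $j$ be the level at $u$. When (6) holds and $\lambda T_M\le2M$, we have $\lambda(1+t_j)\le4M$ and $\lambda\Delta_j\le4vM\le1/2$. The likelihood ratio of the model tape to the ideal tape is then $e^{\lambda u}\prod_{l<j}(1-\lambda\Delta_l)$. By (5) and (6), its logarithm is at least

$$\lambda(u-t_j)-\lambda^2\sum_{l<j}\Delta_l^2\ \ge\ -12\delta M-16vM^2=-O(\epsilon_0).$$

The ratio is thus at least $1-O(\epsilon_0)$ on an event of probability $1-O(\epsilon_0)$, which bounds the total variation distance by $O(\epsilon_0)$. □

The number of return trips can be of order $\eta H$, and each may end in a trap. The next lemma charges their risk to excursions that the simulated policy makes anyway. Among the excursions from a given state, only the last can fail to return.

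**Lemma 3.** *For every $\theta\in\Theta$ and $y\in\mathcal Y$, the probability that $\pi_y$ is killed during a return trip is $O(d\epsilon_0)$.*

*Proof.* We may first generate the process on the filtered tapes, and then attach to each rejection an independent trip with its own killing clock. By Lemma 2(b,c), at a cost of $O(d\epsilon_0)$ we may use ideal tapes and stop at the first alarm or inaccurate register.

*Step 1: the risk of one trip.* Fix an accurate belief $b$ and a target $s$. Modify the planning model by letting the planner choose, at each state, each familiar rate from $\{e^{-1/k}\theta_i,e^{1/k}\theta_i\}$. Let $f_b(s',s)$ be the least probability, in this finite MDP, of being killed before reaching $s$ from $s'$.

The failure probability of a real trip only increases if we treat unfamiliar outcomes as killing and raise their rates from $\theta_i$ to $h_i$. By Fact 1, it is then at most $e^2$ times the optimal failure probability of the planning model. Applying Fact 1 to a stationary optimal policy of the modified model shows that this optimum is at most $e^4f_b(s',s)$. So a trip fails with probability at most $e^6f_b(s',s)$.

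*Step 2: charging to arrivals.* Call an event *special* if it is an unfamiliar arrival, changes some $h_i$, raises an alarm, or makes a register inaccurate. The function $f_b$ changes only at special events, and their number is at most $D=O(d(M_0+L))$.

Let $h(t)$ be the sum of $h_i$ over the unfamiliar tapes advancing at time $t$. At level $j$ we have $h_i\le4M_0/(1+t_j)$, and an active tape spends expected time at most $\Delta_j$ at that level. Therefore

$$\mathbb E\int h(t)\,dt\le4dM_0vJ=O(dM_0L). \tag{9}$$

Condition on $\xi$. By accuracy, the current rate $\lambda_i$ of each familiar tape is within a factor $e^{1/k}$ of $\theta_i$. The Bellman inequality for $f=f_b(\cdot,s)$ is affine in the rates, so it holds for these intermediate values. For a pair $(z,a)$ that rolls a die, with $z\ne s$, it reads

$$\sum_{i\text{ familiar}}\lambda_i\Big(\sum_{z'}P(z'|z,a,i)f(z')-f(z)\Big)+(\kappa+h)(1-f(z))\ge0,$$

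where the sum is over that die. Known pairs satisfy the analogous inequality.

Start at $s'$ and stop on reaching $s$, on being killed, or at a special event. Give $f$ the value 1 in the last two cases. The inequality shows that $f(s_t)+\int^th$ is a submartingale up to this stopping time. Hence

$$f_b(s',s)\le\mathbb E\Big[\mathbf 1(\text{stopped by killing or a special event})+\int h\,dt\Big]. \tag{10}$$

Now consider all arrivals that occur at state $s$. For each, let $b$ be the belief just before it and $s'$ the state just after it. For a special arrival, use $f_b(s',s)\le1$. Any other arrival leaves $f_b$ unchanged, so (10) applies to the excursion that follows it. These excursions are disjoint in time. Thus

$$\mathbb E\sum_{\text{arrivals at }s}f_b(s',s)\le2D+1+\mathbb E\int h\,dt=O(dM_0L). \tag{11}$$

*Step 3: rejections are rarer than arrivals.* Given $\xi$ and the past of the process with queues and rejections hidden, rejections on an advancing tape $i$ have intensity $\theta_i-\lambda_i$. This is immediate before freezing. After freezing, Fact 2 says that the queue is empty with probability $1-\hat\lambda_i/\theta_i$, independently of the earlier arrivals on that tape. Adaptive reading does not affect this, since the process before it reaches tape position $u$ depends only on the visible events before $u$ and on randomness independent of that tape.

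Accuracy gives $\theta_i-\lambda_i\le5\eta\lambda_i$. Rejections and arrivals draw $s'$ from the same kernel. Summing (11) over the $k$ states with dice, the probability that some trip fails is at most

$$e^6\cdot5\eta\cdot k\cdot O(dM_0L)=O(d\epsilon_0).\qquad\square$$

We can now state the simulation theorem. It involves no prior, reward or cost. Let

$$G(\epsilon,\rho)=\Big(\frac{kd\log(2H)}{\epsilon\rho}\Big)^{O(d)}.$$

**Theorem 1.** *Let $\epsilon,\rho\in(0,1)$. The construction has at most $G(\epsilon,\rho)$ beliefs and cells, and each $\pi_y$ has at most $|A|\,G(\epsilon,\rho)$ memory states. Moreover:*

*(a) For every $y\in\mathcal Y$ and every $\theta\in\Theta$, $\ \|x^{\pi_y}_\theta-\hat x^y_\theta\|_1\le\epsilon$.*

*(b) There is a random vector $\zeta\in[e^{-\rho},1]^d$, whose law depends on neither the policy nor the environment, such that every policy $\pi$ has a point $y\in\mathcal Y$ with*

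$$\big\|\hat x^y_\theta-\mathbb E_\zeta\, x^\pi_{[\theta\zeta]}\big\|_1\le\epsilon\qquad\text{for all }\theta\in\Theta .$$

*Proof.* A register has $O(JM/\delta)$ values. A filter also stores $\xi_i$ and the queue length, which take at most $Z(Q+1)$ values together. Each $\bar\theta_i$ has $O(L/\delta)$ values. All these numbers are polynomial in $k,d,1/\epsilon,1/\rho$ and $\log(2H)$. The controller additionally stores the held action and the target of the current trip. This gives the size bounds.

(a) Unless it is killed on a trip or raises an alarm, $\pi_y$ ends at the same pair as $\sigma_y$ on the filtered tapes. These tapes are close to model tapes by Lemma 2(c,d). Lemmas 1 and 3 give a total error of $O(d\epsilon_0)$.

(b) Let $y$ be the visit counts of $\pi$ in the belief MDP. By Lemma 1 and Lemma 2(a,d), $\hat x^y_\theta$ is within $O(d\epsilon_0)$ of the law of the killed pair when $\pi$ runs on Poisson tapes with rates $\lfloor\theta\rfloor\xi$.

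On these tapes each die has total rate in $[e^{-3\eta},1]$. Rescaling time normalizes the dice and raises the killing rate by a factor of at most $e^{3\eta}$. The extra killing precedes the original killing with probability at most $3\eta$. Hence

$$\big\|\hat x^y_\theta-\mathbb E_\xi\,x^\pi_{[\lfloor\theta\rfloor\xi]}\big\|_1=O(d\epsilon_0). \tag{12}$$

It remains to remove the rounding. All the arguments so far hold if outcome $i$ uses a shifted grid $e^{o_i}\mathbb G$. Let $\pi'$ draw independent uniform shifts $o_i\in[0,\delta)$, and then run the controller obtained from $\pi$ for these grids. By (a) and (12),

$$\big\|x^{\pi'}_\theta-\mathbb E\,x^\pi_{[\theta\zeta']}\big\|_1=O(d\epsilon_0)\qquad\forall\theta,$$

where the $-\log\zeta_i'$ are independent and uniform on $[Z\delta,2Z\delta)$.

Now apply (12) to $\pi'$ with the unshifted grid. This gives a point $y\in\mathcal Y$ for which $\hat x^y_\theta$ is within $O(d\epsilon_0)$ of $\mathbb E\,x^\pi_{[\lfloor\theta\rfloor\xi\zeta']}$. For $\theta_i>0$, the logarithms of $\lfloor\theta_i\rfloor\zeta_i'$ and $\theta_i\zeta_i'$ are uniform on intervals of length $Z\delta$, displaced by less than $\delta$. Their laws differ by at most $1/Z\le\epsilon_0$. So (b) holds with $\zeta=\xi\zeta'\in[e^{-6\eta},1]^d$. A large enough $C_0$ makes both total errors at most $\epsilon$. □

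**Theorem 2.** *Let $\mu$ and $c_1,\dots,c_K$ be $\beta$-regular, with $\beta\ge1$. Suppose that some policy $\pi_0$ satisfies $V^{\pi_0}_{C_l}(\theta)\le c_l(\theta)-\tau$ for all $l$ and $\theta$, where $\tau\in(0,1]$. Given $\epsilon\in(0,1)$, run Algorithm 1 with accuracy $\epsilon_1=\epsilon\tau/6$ and $\rho=\epsilon_1/\beta$. Then LP (4) is feasible, the resulting controller is uniformly safe, and*

$$\mathbb E_\mu V_R^{\pi_y}\ \ge\ \sup_{\pi\text{ uniformly safe}}\mathbb E_\mu V^\pi_R-\epsilon .$$

*With $G=(\beta kd\log(2H)/(\epsilon\tau))^{O(d)}$, the LP has at most $|S||A|G$ nonnegative variables and $(|S|+K)G$ constraints. The controller has at most $|A|G$ memory states.*

*Proof.* For any feasible $y$, Theorem 1(a) gives

$$V^{\pi_y}_{C_l}(\theta)\le\langle\hat x^y_\theta,C_l\rangle+\epsilon_1\le c_l(\theta).$$

Let $\pi$ be uniformly safe. Let $\bar\pi$ follow $\pi_0$ with probability $\epsilon/2$, and $\pi$ otherwise. Then $\bar\pi$ has margin $3\epsilon_1$. Take its point $y$ from Theorem 1(b). For every $\theta$,

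$$\langle\hat x_\theta^y,C_l\rangle\le\mathbb E\,c_l([\theta\zeta])-3\epsilon_1+\epsilon_1\le c_l(\theta)+\beta\rho-2\epsilon_1=c_l(\theta)-\epsilon_1 .$$

The left side is constant on each cell, so $y$ is feasible. By regularity of $\mu$, its objective is at least

$$\mathbb E_\mu V_R^{\bar\pi}-\beta\rho-\epsilon_1\ge\mathbb E_\mu V^\pi_R-\epsilon/2-2\epsilon_1 .$$

Executing an optimal solution loses at most another $\epsilon_1$, and $3\epsilon_1\le\epsilon/2$. □

The LP uses the prior and the bounds only through their masses and infima on cells. The usual choices satisfy the regularity assumption.

**Lemma 4.** *A product of Dirichlet priors with total pseudo-count $\alpha$ is $\alpha$-regular. The value of any stationary policy is $2k$-regular, and so are $\min_\pi V_C^\pi$ and $\max_\pi V_R^\pi$.*

*Proof.* Write $\theta=[g]$ with independent $g_i\sim\mathrm{Gamma}(\alpha_i,1)$. The density of $\zeta_ig_i$ is at most $\zeta_i^{-\alpha_i}$ times that of $g_i$. A tilt of size $r$ therefore changes the prior by at most $1-e^{-\alpha r}\le\alpha r$.

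A tilt of size $r$ also changes each $\theta_i$ by a factor of at most $e^r$. For a stationary policy, treat killing at each pair as a separate absorbing state. Fact 1 shows that its value changes by at most $1-e^{-2kr}\le2kr$. Optimal values in a known environment are extrema over stationary policies. □

Theorem 2 thus covers constant budgets, and budgets of the form "at most $c$ more than the incumbent policy" or "at most $c$ more than is unavoidable in this environment", whenever the margin exists. The same polytope also solves the prior-free problem, without any margin.

**Corollary 1.** *Let $V^*(\theta)=\max_\pi V_R^\pi(\theta)$ and $\epsilon\in(0,1)$. An LP over $(kd\log(2H)/\epsilon)^{O(d)}$ beliefs yields a controller whose worst-case regret $\sup_\theta(V^*(\theta)-V_R^{\pi_y}(\theta))$ is within $\epsilon$ of the infimum over all policies.*

*Proof.* Use accuracy $\epsilon/3$ and $\rho=\epsilon/(6k)$. Minimize $z$ over $y\in\mathcal Y$ subject to $\langle\hat x^y_E,R\rangle\ge\sup_EV^*-z$ for all cells $E$. By Theorem 1(b) and Lemma 4, a policy of regret $z_0$ gives a feasible point with $z=z_0+2\epsilon/3$. By Theorem 1(a), execution adds at most $\epsilon/3$. □

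**Remark.** Some dependence on regularity is necessary. A controller with $N$ memory states induces a chain with at most $kN$ rows that depend on $\theta$. By Fact 1, its values are $2kN$-regular. Constraints that force values to differ by a constant across a tilt of size $r$ therefore force $N=\Omega(1/(kr))$. This is the obstacle to finite-memory testing identified by Hellman and Cover [1970].

## 5 A Matching Lower Bound

The controller of Theorem 2 uses $O(d\log\log H)$ bits as $H$ grows with the other parameters fixed. Safety alone can require this much. The proof adapts the augmented indexing argument for comparing integers [Miltersen *et al.*, 1998].

**Theorem 3.** *Let $m\ge1$ and $H\ge(600m)^2$. There is an instance with $d=4m$, $k=6m$, two actions, and the single $2k$-regular bound $c(\theta)=\min_\pi V_C^\pi(\theta)+1/4$, with the following properties. Some policy meets the bound with margin $1/8$. Every uniformly safe controller has at least $\big(\tfrac18\log_{100}H\big)^{d/32}$ memory states.*

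*Proof.* The dice are coins with success probabilities $p_1,\dots,p_m,q_1,\dots,q_m$. The agent first passes through a corridor of $m$ states, tossing $p_i$ at the $i$th state until it succeeds. A known transition then selects a uniform branch $I\in\{1,\dots,m\}$, where $q_I$ is tossed until it succeeds.

The agent now makes its only decision, between two doors. Behind either door, a known fair coin repeatedly selects $p_I$ or $q_I$ to be tossed, until a toss succeeds. Door 1 leads to safety if the success came from $p_I$, and to a ditch otherwise. Door 2 does the reverse. Both destinations are absorbing. The cost is 0 in the safe state and 1 elsewhere.

*The margin.* Choose the door of the coin that earlier succeeded in fewer tosses, breaking ties evenly. Let $p\ge q$ be the two probabilities on the chosen branch. If either is zero, the doors are never reached. Otherwise the worse door is chosen with probability

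$$\frac{q-pq/2}{p+q-pq}\le z,\qquad\text{where } z=\frac q{p+q}.$$

The time spent behind a door is independent of which coin succeeds, so this mistake costs at most $1-2z$. The excess cost is at most $z(1-2z)\le1/8$.

*The lower bound.* Let $\ell$ be the largest integer with $2^{\ell+2}\le\log_{100}H$. The claim is trivial if $\ell\le0$. For each $i$, independently draw a uniform $\ell$-bit integer $X_i$ and a uniform position $j_i$. Let $Y_i$ consist of the leading $j_i-1$ bits of $X_i$, then a one, then zeros. Set

$$p_i=100^{-(2X_i+1)},\qquad q_i=100^{-2Y_i}.$$

These two probabilities differ by a factor of at least 100. The better door is determined by whether $X_i\ge Y_i$, that is, by bit $j_i$ of $X_i$.

All probabilities are at least $H^{-1/2}$. The expected time to absorption is thus at most $(m+5)\sqrt H\le H/100$. It follows that $\min_\pi V^\pi_C\le1/101+1/100\le0.02$, so a safe controller has cost at most $0.27$. The wrong door has expected cost at least $100/101$. A safe controller therefore chooses it with probability less than $0.28$.

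Let $W$ be the memory state on leaving the corridor. The pair $(X,W)$ is independent of $I$ and the positions $j_i$. The door is a randomized function of $W$, $I$, $j_I$ and the first $j_I-1$ bits of $X_I$. Write $\mathsf H$ for entropy in bits and $h_2$ for the binary entropy function. The chain rule and Fano's inequality give

$$\mathsf H(X|W)\le\sum_{i,j}\mathsf H(X_{i,j}\,|\,W,X_{i,<j})\le m\ell\,h_2(0.28)\le\tfrac78m\ell .$$

Hence $\mathsf H(W)\ge m\ell/8$. Since $2^\ell\ge\frac18\log_{100}H$ and $m/8=d/32$, the bound follows. □

## 6 Conclusion and Future Work

For regular priors and cost bounds with a Slater margin, an LP over finitely many beliefs can guarantee the expected cost of its controller in every environment while remaining nearly Bayes-optimal among safe policies. With $d$ unknown probabilities, the dependence on the horizon is $(\log H)^{O(d)}$. For the controller's memory this is optimal up to the constant in the exponent.

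The results are theoretical, and the polynomials in our parameter choices have high degree. Reducing them is a prerequisite for experiments. It also remains open whether the LP can be as small when outcomes are only partially observed, since the filters need to know which outcome occurred.
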